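\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\II}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\dv}{div}
\begin{document}

\title[Extending margins to supermodular quasi-copulas]{Extending margins to supermodular quasi-copulas: undecidability from dimension three on}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A function on the boundary of a box can be filled in by a patch of quasi-copula type exactly when it satisfies a short list of inequalities, and the extreme patches are given by formulas. We show that from dimension three on neither fact has an analogue for supermodular patches. For piecewise polynomial boundary values with rational data, the existence of a $k$-increasing $n$-variate patch is decidable if and only if $k=1$ or $n=2$. In particular, there are two fixed bivariate copulas for which no algorithm can tell, given a checkerboard copula, whether the three are the margins of a supermodular quasi-copula. In each undecidable case we also construct margins for which the best possible lower (respectively upper) bound of the solutions is not computable.
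\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Quasi-copulas arise as pointwise bounds of sets of copulas, and so they describe dependence that is only partly known (see the survey \cite{AMD20}). They are also much easier to construct than copulas. Any three bivariate quasi-copulas are the margins of a trivariate one \cite{RU}. Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c} \cite{KKMO}, continuing the bivariate work \cite{KKOS}, solved the general patchwork problem. In every dimension they determine which functions on the boundary of a box can be extended to its interior, and they write down the smallest and the largest extension.

The price of this freedom is that quasi-copulas retain little of the positivity of copulas. Arias-Garc\'{\i}a, Mesiar and De Baets \cite{AMD17} therefore introduced a scale of intermediate classes, in which boxes of dimension at most $k$ must have nonnegative volume. The value $k=1$ gives quasi-copulas and $k=n$ gives copulas. The first step, $k=2$, gives the supermodular quasi-copulas. Their bivariate margins are true copulas, and they include the lower Fr\'echet--Hoeffding bound in every dimension. How far along this scale does patchwork reach?

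At the far end lies the compatibility problem for distributions with overlapping margins, which goes back to Dall'Aglio. Its exact criteria quantify over families of conditional copulas \cite{DKQ} or, following Kellerer, over all test functions (see \cite{GKZ}), so they are not finite tests. For finite three-way tables, De Loera and Onn \cite{DO} showed that bivariate margins can encode arbitrary bounded linear programs. Such encodings use the fact that a zero in a margin excludes mass from a whole line. This is false for supermodular functions, whose positive and negative masses may cancel along the line, so one could hope that the case $k=2$ is as simple as the case $k=1$. On the other hand, Seshadhri and Vondr\'ak \cite{SV} found that on Boolean cubes of growing dimension the obstructions to a submodular extension can be long chains of inequalities.

We determine exactly when patchwork is effective. For piecewise polynomial boundary values with rational data, the existence of a patch is decidable if $k=1$ or $n=2$, and in no other case. In each of the other cases the best possible bounds may be uncomputable. The heart of the matter is the case $n=3$, $k=2$. There we produce triples of bivariate copulas which are \emph{always} the margins of a quasi-copula and \emph{never} the margins of a copula, and for which the existence of a supermodular solution is undecidable. So the difficulty is not inherited from either end of the scale. Two of our margins have singular components, and we claim nothing about smooth margins or particular parametric families.

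In Section \ref{sec:aux} we show how three margins can force a supermodular function to move a function of two variables from one rectangle to another. In Section \ref{sec:ext} we use this to simulate a Turing machine, with Moore's coding of tapes by points of a square \cite{Mo}, and we prove the main result, Theorem \ref{th:main}.

\section{Some auxiliary constructions}\label{sec:aux}

Let $\II=[0,1]$ and let $R=\prod_{i=1}^n[a_i,b_i]\subseteq\II^n$ be a nondegenerate box, $n\geqslant2$. We write $\wedge$ for the minimum, $\Pi(u,v)=uv$ and $W(u,v)=\max\{u+v-1,0\}$. The word increasing is meant in the weak sense.

Let $1\leqslant k\leqslant n$. A function on a box is \emph{$k$-increasing} if it gives nonnegative volume to every axis-parallel box of dimension $1,\ldots,k$ in its domain. For $k=2$ we say \emph{supermodular}. A function is \emph{grounded} if it vanishes on all lower facets. For such a function it suffices to check boxes of dimension $k$. We will repeatedly use the following consequence of supermodularity:
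\begin{equation}\label{eq:inc}
\text{an increment in one variable is nonnegative and increases in the others.}
\end{equation}

A \emph{$k$-patch} for $F\colon\partial R\to\mathbb R$ is a $k$-increasing extension of $F$ to $R$ that is 1-Lipschitz in each variable. Suppose that $R=\II^n$, that $F$ is grounded, and that its restrictions to the upper facets, the \emph{margins}, are quasi-copulas. Then the $k$-patches are the $k$-increasing quasi-copulas with these margins.

We call a continuous function \emph{elementary} if its domain is a finite union of rational polytopes, on each of which it is a polynomial with rational coefficients. An algorithm receives such a function as the list of these polytopes and polynomials.

Denote by $F_i$ and $F_i'$ the restrictions of $F$ to $x_i=a_i$ and to $x_i=b_i$. The following two cases are known.

\begin{proposition}\label{pr:known}
\begin{enumerate}[(a)]
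\item \emph{(\cite[Proposition 5]{KKMO})} A $1$-patch exists if and only if $F$ is increasing and 1-Lipschitz in each variable on every facet, and $0\leqslant F_i'-F_i\leqslant b_i-a_i$ for all $i$.
\item \emph{(cf.\ \cite{DSS})} For $n=2$, a $2$-patch exists if and only if, in addition, $F_1'-F_1$ and $F_2'-F_2$ are increasing.
\end{enumerate}
\end{proposition}

The conditions in (a) are Conditions \textbf{PB}(i)--(iii) of \cite{KKMO}. In (b), necessity is \eqref{eq:inc}. For sufficiency let $V$, $M_1(x)$ and $M_2(y)$ be the volumes of $R$, of $[a_1,x]\times[a_2,b_2]$ and of $[a_1,b_1]\times[a_2,y]$. Then
\[
F(x,a_2)+F(a_1,y)-F(a_1,a_2)+M_1(x)M_2(y)/V
\]
is a $2$-patch, the last term being omitted if $V=0$.

For the rest of this section $n=3$ and $k\in\{2,3\}$. We put
\[
\kappa=0\ \text{ if } k=2,\qquad \kappa=2\ \text{ if } k=3.
\]
We postpone the normalization of margins, and let $(x,y)\in[-1,1]^2$ and $z\geqslant0$. Three quarters of the square get names:
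\[
\Omega=[-1,0]\times[0,1],\qquad \Omega'=[0,1]\times[-1,0],\qquad \Sigma=[0,1]^2 .
\]
We first construct one building block and then connect several of them.

\medskip
\begin{center}\textsc{Step I}\end{center}
\medskip

A \emph{ramp} is an increasing piecewise linear elementary function from $[-1,1]$ onto $\II$. Its \emph{span} is the closure of the interval on which it is different from $0$ and $1$. A \emph{cell} $c$ consists of a time slot $[z_0,z_0+2]$ and four ramps
\[
s=s(x),\qquad t=t(y),\qquad t'=t'(x),\qquad s'=s'(y),
\]
where the spans of $s,s'$ lie in $[-1,0]$ and the spans of $t,t'$ lie in $[0,1]$. (Primes never denote derivatives.) Each cell is declared to be either a \emph{switch} or a \emph{sink}.

Call $f\colon\II^2\to\mathbb R$ \emph{admissible} if both $\Pi+f$ and $\Pi-f$ are copulas. Given such an $f$, let $(U,V)$ have the distribution function $K=\Pi+f$. For a switch put $U'=1-U$. For a sink let $U'$ be uniform on $\II$ and independent of $(U,V)$. Consider the events
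\[
E=\{U\leqslant s,\ V\leqslant t\},\qquad E'=\{U'\leqslant s',\ V\leqslant t'\},
\]
and define, for $r\in\II$,
\begin{align*}
Q_c^f(x,y,z_0+r)&=r\wedge t\wedge t',\\
Q_c^f(x,y,z_0+1+r)&=(1+\kappa r)(t\wedge t')+\PP(U\leqslant r,\ E\cup E').
\end{align*}
Let $Q_c^f$ be zero for $z\leqslant z_0$ and constant in $z$ for $z\geqslant z_0+2$.

\begin{lemma}\label{le:cell}
\begin{enumerate}[(a)]
\item The function $Q_c^f$ is grounded and $k$-increasing, and it depends affinely on $f$.
\item Its values for $y=1$ and for $x=1$ do not depend on $f$. For a switch they are
\[
\begin{array}{c|c|c}
 & z=z_0+r & z=z_0+1+r\\ \hline
y=1 & r\wedge t' & (1+\kappa r)t'+r\wedge s\\
x=1 & r\wedge t & (1+\kappa r)t+W(r,s')
\end{array}
\]
For a sink, $W(r,s')$ is replaced by $rs'$.
\item For $z\geqslant z_0+2$ it equals
\[
st+s't'+\kappa(t\wedge t')+f(s,t)-f(1-s',t'),
\]
where the last term is omitted for a sink.
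\end{enumerate}
\end{lemma}

\begin{proof}
If $t\wedge t'>0$, then $x,y>0$ and so $s=s'=1$. Hence $E\cap E'=\{V\leqslant t\wedge t'\}$ up to a null set, and
\begin{equation}\label{eq:expand}
\begin{split}
Q_c^f(x,y,z_0+1+r)={}&\PP(U\leqslant r,E)+\PP(U\leqslant r,E')\\
&+(1+\kappa r)(t\wedge t')-K(r,t\wedge t').
\end{split}
\end{equation}
Substitution gives (b), (c) and groundedness. Every term is affine in $K$.

The function $r\wedge t\wedge t'$ and the two probabilities in \eqref{eq:expand} are distribution functions in $(x,y,r)$. If $k=3$, the second line of \eqref{eq:expand} is $t\wedge t'+(\Pi-f)(r,t\wedge t')$. This is the value reached at $z_0+1$ plus another distribution function, so $Q_c^f$ is 3-increasing.

If $k=2$, the second line of \eqref{eq:expand} is an increasing function of $t\wedge t'$, because $K$ is 1-Lipschitz. So rectangles in the variables $x,y$ have nonnegative volume. The increment between the levels $z_0+1+r_1\leqslant z_0+1+r_2$ is $\PP(r_1<U\leqslant r_2,\ E\cup E')$, which increases in $x$ and in $y$. So rectangles in $x,z$ and in $y,z$ have nonnegative volume as well.
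\end{proof}

For $k=2$ the cell first lays positive mass on a curve in $\Sigma$, and then removes it while laying mass on $\Omega$ and on $\Omega'$. This removal is what ties the two deposits to each other.

\medskip
\begin{center}\textsc{Step II}\end{center}
\medskip

A \emph{chart} is a map $\sigma(x,y)=(s(x),t(y))$ from $\Omega$ onto $\II^2$, with ramps $s,t$ as above. A \emph{network} is a finite family of \emph{edges} of two kinds. A \emph{link} $e$ has a tail chart $\sigma_e^+$ and a head chart $\sigma_e^-$, whose ramps $t$ have disjoint spans. A \emph{drain} $e$ has only a tail chart $\sigma_e^+$.

A \emph{flow} $f$ assigns to each edge a function $f_e\colon\II^2\to\mathbb R$ that vanishes on $\partial\II^2$. No regularity is required. The flow is \emph{admissible} if every $f_e$ is. Its \emph{divergence} is
\[
\dv f=\sum_{\text{edges}}f_e\circ\sigma_e^+-\sum_{\text{links}}f_e\circ\sigma_e^-\quad\text{on }\Omega,
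\]
extended by zero to $[-1,1]^2$.

To turn a network into cells, fix one ramp $s'$. For each edge $e$ choose a ramp $t'_e$, so that these ramps have pairwise disjoint spans. A link $e$ gives two switches $e^+$ and $e^-$, with the ramps of $\sigma_e^+$, respectively $\sigma_e^-$, together with $t_e'$ and $s'$. A drain $e$ gives one sink $e^+$ in the same way. Assign the slots $[0,2],\ldots,[2N-2,2N]$ to the resulting $N$ cells in any order. For an admissible flow put
\[
Q^f=\sum_{\text{edges}}Q_{e^+}^{f_e}+\sum_{\text{links}}Q_{e^-}^{-f_e}\qquad\text{on } [-1,1]^2\times[0,2N].
\]
The zero flow gives an elementary function $Q^0$.

Let $\Psi$ be a continuous function on $[-1,1]^2$ that vanishes outside the interior of $\Omega$. A \emph{solution for $\Psi$} is a $k$-increasing function $Q$ on $[-1,1]^2\times[0,2N]$ that equals $Q^0+\Psi$ on the top face $z=2N$ and equals $Q^0$ on the other five faces. For a solution $Q$ and a cell $c$, denote by $\Delta_c(x,y)$ the increment of $Q-Q^0$ over the slot of $c$. Then
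\begin{equation}\label{eq:sum}
\sum_c\Delta_c=\Psi .
\end{equation}
A solution need not be of the form $Q^f$. The next lemma shows that it nevertheless obeys the same relations, in the form of inequalities.

\begin{lemma}\label{le:forced}
Let $Q$ be a solution, $c$ a cell, $p=(x,y)\in\Omega$ and $p'=(x',y')\in\Omega'$.
\begin{enumerate}[(a)]
\item If $(s(x),t(y))\in\partial\II^2$, then $\Delta_c(p)\leqslant0$. If $(t'(x'),s'(y'))\in\partial\II^2$, then $\Delta_c(p')\leqslant0$.
\item If $c$ is a switch, $s(x)=1-s'(y')$ and $t(y)=t'(x')$, then $\Delta_c(p)+\Delta_c(p')\leqslant0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z_1=z_0+1$, $z_2=z_0+2$ and $Q_{[a,b]}=Q(\cdot,\cdot,b)-Q(\cdot,\cdot,a)$, and let $I=Q_{[z_0,z_2]}$. The corresponding increment of $Q^0$ is $st$ on $\Omega$ and $s't'$ on $\Omega'$. So (a) follows from
\begin{equation}\label{eq:a}
I\leqslant s\wedge t\ \text{ on }\Omega,\qquad I\leqslant s'\wedge t'\ \text{ on }\Omega'.
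\end{equation}
With $\alpha=s(x)$ and $\beta=t(y)$, assertion (b) reads
\begin{equation}\label{eq:b}
I(p)+I(p')\leqslant\beta .
\end{equation}

\emph{The case $k=2$.} Since $Q(0,0,2N)=0$, we have $Q(0,0,z)=0=Q^0(0,0,z)$ for all $z$. Thus $Q$ and $Q^0$ agree at all four corners of $\Sigma$, on every level. If $z$ is an even integer, Lemma \ref{le:cell}(c) shows that $Q^0(\cdot,\cdot,z)$ is on $\Sigma$ a function of $x$ plus a function of $y$. On such a level $\Sigma$ has $Q$-volume zero, and hence so does each of its subrectangles. As $Q=Q^0$ for $x=1$ and for $y=1$, it follows that $Q=Q^0$ on all of $\Sigma$ on these levels. In particular
\[
I=t+t'\quad\text{on }\Sigma .
\]
By \eqref{eq:inc} we get $I(p)\leqslant I(x,1)\wedge I(0,y)=s(x)\wedge t(y)$ and $I(p')\leqslant I(1,y')\wedge I(x',0)=s'(y')\wedge t'(x')$. This is \eqref{eq:a}.

Now assume the hypotheses of (b). By Lemma \ref{le:cell}(b), the function $Q(x,1,\cdot)$ is constant on $[z_0,z_1]$ and on $[z_1+\alpha,z_2]$, while $Q(1,y',\cdot)$ is constant on $[z_0,z_1+\alpha]$. By \eqref{eq:inc} the same holds for $Q(p,\cdot)$ and for $Q(p',\cdot)$, respectively. The point $\bar p=(x',y)\in\Sigma$ dominates both $p$ and $p'$, and $I(\bar p)=2\beta$. Therefore
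\[
\begin{split}
I(p)+I(p')&=Q_{[z_1,z_1+\alpha]}(p)+Q_{[z_1+\alpha,z_2]}(p')\\
&\leqslant Q_{[z_1,z_2]}(\bar p)\leqslant 2\beta-Q_{[z_0,z_0+\beta]}(\bar p).
\end{split}
\]
The rectangle $[x',1]\times[y,1]$ has volume zero on the level $z_0$ and nonnegative volume on the level $z_0+\beta$. At its three corners other than $\bar p$, the increment $Q_{[z_0,z_0+\beta]}$ equals $\beta$ by Lemma \ref{le:cell}(b). Hence $Q_{[z_0,z_0+\beta]}(\bar p)\geqslant\beta+\beta-\beta$, and \eqref{eq:b} follows.

\emph{The case $k=3$.} By \eqref{eq:inc} the function $Q$ is continuous, so it is the distribution function of a positive measure. Denote the coordinates by $X,Y,Z$. The $(X,Y)$-margin has no mass on $[-1,0]^2$. On $\Sigma$ it is the sum, over all cells, of the measures with distribution functions $2(t\wedge t')$. The summand of a cell lives on the product of the spans of $t'$ and $t$, and these rectangles are pairwise disjoint.

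By Lemma \ref{le:cell}(b), the mass in the slot of $c$ that lies over $\Sigma$ must lie over the rectangle of $c$. So this mass projects exactly onto the summand of $c$. In particular it satisfies $t(Y)=t'(X)$, and its part with $t(Y)\leqslant v$ has size $2v$. Again by Lemma \ref{le:cell}(b), all the mass in $[z_0,z_1]$ lies over $\Sigma$, and it contributes $v$ to this amount.

Let $L(r,v)$ be the mass over $\Sigma$ with $z_1\leqslant Z\leqslant z_1+r$ and $t(Y)\leqslant v$. We have shown that $L(1,v)=v$. Put $K=2\Pi-L$. The $(Y,Z)$-margin shows that $K(r,v)$ is the mass over $\Omega$ with $z_1\leqslant Z\leqslant z_1+r$ and $t(Y)\leqslant v$. The $(X,Z)$-margin shows that it is also the mass over $\Omega'$ with $z_1\leqslant Z\leqslant z_1+r$ and $t'(X)\leqslant v$. The same margin gives $K(r,1)=r$, so $K$ is a copula.

In this slot $s(X)=Z-z_1$ almost everywhere over $\Omega$, whence $I=K(s,t)$ on $\Omega$. On $\Omega'$ we have $I\leqslant K(1,t')=t'$, and $I\leqslant s'$ by \eqref{eq:inc}. This proves \eqref{eq:a}. For a switch, $s'(Y)=1-(Z-z_1)$ almost everywhere over $\Omega'$. Hence $I=t'-K(1-s',t')$ on $\Omega'$, and \eqref{eq:b} holds with equality.
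\end{proof}

\begin{proposition}\label{pr:flow}
\begin{enumerate}[(a)]
\item If $f$ is an admissible flow, then $Q^f$ is a solution for $\dv f$. Moreover, $Q^f+Q^{-f}=2Q^0$.
\item For every solution for $\Psi$ there is a flow $g$ such that, on $\Omega$,
\[
\Delta_{e^+}\leqslant g_e\circ\sigma_e^+\ \text{ for all edges},\qquad \Delta_{e^-}\leqslant -g_e\circ\sigma_e^-\ \text{ for all links}.
\]
In particular $\dv g\geqslant\Psi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from Lemma \ref{le:cell}, because the terms $\mp f_e(1-s',t_e')$ of the two switches of a link cancel.

For (b), put $g_e=0$ on $\partial\II^2$ and
\[
g_e(\xi)=\sup\{\Delta_{e^+}(p):\ p\in\Omega,\ \sigma_e^+(p)=\xi\}\quad\text{for }\xi\in(0,1)^2 .
\]
Where a chart takes a value in $\partial\II^2$, the required inequality is Lemma \ref{le:forced}(a). It remains to show that $\Delta_{e^+}(p)+\Delta_{e^-}(\tilde p)\leqslant0$ whenever $e$ is a link and $\sigma_e^+(p)=\sigma_e^-(\tilde p)=(\alpha,\beta)\in(0,1)^2$.

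Choose $p'\in\Omega'$ at which $t_e'=\beta$ and $s'=1-\alpha$. The ramps $t'$ of all other edges equal $0$ or $1$ at $p'$, so $\Delta_c(p')\leqslant0$ for $c\neq e^\pm$. Since $\Psi(p')=0$, equation \eqref{eq:sum} gives $\Delta_{e^+}(p')+\Delta_{e^-}(p')\geqslant0$. Now add the inequalities of Lemma \ref{le:forced}(b) for $e^+$ and for $e^-$.
\end{proof}

\section{Extending the margins}\label{sec:ext}

We use Turing machines whose head stands between two tape squares. The letters are $0,1,\ldots,d-2$, where $0$ is the blank, and we reserve the digit $\#=d-1$. A \emph{configuration} $\gamma=(q,\rho,\ell)$ consists of a state and of the finite words to the right and to the left of the head, both read away from the head.

Each state is a right, a left, or a halting state. In a right state one step is
\[
(q,a\rho,\ell)\mapsto(q',\rho,a'\ell),
\]
and in a left state it is $(q,\rho,a\ell)\mapsto(q',a'\rho,\ell)$. In both cases $(q',a')$ is a function of $(q,a)$. If the word to be read is empty, the configuration is an \emph{overflow} and the run stops. Steps preserve the total length of the two words.

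An \emph{input} is a word in the letters $1,2$ followed by a single letter $3$. Fix a set $\HH$ of inputs that encodes the halting problem. It is recursively enumerable and its complement is not.

\begin{lemma}\label{le:machine}
There is a machine, each step of which changes the state, with a state $q_0$ such that the following holds for the configurations $\gamma_m=(q_0,0^mw,\varnothing)$, where $w$ is any input.
\begin{enumerate}[(a)]
\item If $w\notin\HH$, the run from $\gamma_m$ ends in an overflow for every $m\geqslant0$.
\item If $w\in\HH$, then for some $m$ the run from $\gamma_m$ ends in a halting configuration that is reached from no other configuration of the form $(q_0,\rho,\varnothing)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The machine moves right and checks that the tape begins with blanks followed by an input $w$. If it meets a wrong letter, it halts in a rejecting state. Otherwise it never reads beyond the letter $3$, and it simulates a procedure that stops exactly on $\HH$. It keeps $w$ on a separate track and works on the squares of $w$ and the blanks to their left. After each simulated step it marks one new square on the left, which gives (a).

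If the procedure stops, the machine restores the original tape and halts in an accepting state. For $w\in\HH$ this happens once $m$ is large. The final configuration then determines the initial tape, which gives (b). A parity bit in the state makes every step change the state.
\end{proof}

We now build a network from this machine. Choose rational squares in $\Omega$, called \emph{sites}, whose projections to either axis are pairwise disjoint. We need one site $S_q$ for each state $q$ and three more sites $T_1,T_2,T_3$. Each site has increasing affine coordinates $(u,v)\in\II^2$. A rectangle in a site stands for the chart whose ramps have the sides of the rectangle as spans and are affine there.

For a string of digits $\omega$, let $J_\omega\subseteq\II$ be the closed interval of numbers with a base $d$ expansion that begins with $\omega$. The \emph{machine edges} are the following.
\begin{enumerate}[(i)]
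\item For a right state $q$ and each letter $a$ there is a link from $J_a\times\II$ in $S_q$ to $\II\times J_{a'}$ in $S_{q'}$. There is also a drain on $J_\#\times\II$ in $S_q$.
\item For a left state $q$ and each letter $a$ there is a link from $\II\times J_a$ in $S_q$ to $J_{a'}\times\II$ in $S_{q'}$. There is also a drain on $\II\times J_\#$ in $S_q$.
\end{enumerate}

The remaining edges will start the machine on all the tapes $0^mw$ at once. For $j\in\{2,d\}$ and $1\leqslant i\leqslant j$ let $V_{ij}=[\frac{i-1}{j+1},\frac{i+1}{j+1}]$. Let $\theta_j$ be the piecewise linear function with the values $0,\frac12,\frac12,1$ at the nodes $0,\frac1{j+1},\frac j{j+1},1$. The \emph{feeding links} are:
\begin{enumerate}[(i)]\setcounter{enumi}{2}
\item $e_i$, for $1\leqslant i\leqslant d$, from the whole of $T_1$ to $\II\times V_{id}$ in $T_2$;
\item $e_{\rm mid}$, from the chart $(u,\theta_d(v))$ on $T_2$ to the chart $(u,\theta_2(v))$ on $T_3$;
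\item $e_{\rm back}$, from $\II\times V_{12}$ in $T_3$ to $J_0\times\II$ in $T_1$;
\item $e_{\rm out}$, from $\II\times V_{22}$ in $T_3$ to $\II\times J_\#$ in $S_{q_0}$.
\end{enumerate}
Every link joins two different sites, so this is a network. It does not depend on the input.

For an interval $J$ let $\tau_J(u)=\operatorname{dist}(u,\mathbb R\setminus J)$, and put $\tau=\tau_\II$. For an input $w$ define
\[
\Psi_w(u,v)=\tau_{J_{w\#}}(u)\,\tau(v)\ \text{ on }T_1,\qquad \Psi_w=0\ \text{ elsewhere}.
\]
Let $p_w$ be the center of $J_{w\#}\times\II$ in $T_1$, so that $\Psi_w(p_w)>0$. Since $w$ does not begin with a blank, $\Psi_w$ vanishes outside the open rectangle $O=(\frac1d,1)\times(0,1)$ of $T_1$.

\begin{proposition}\label{pr:halt}
\begin{enumerate}[(a)]
\item If $w\notin\HH$, there is an admissible flow $f$ with $\dv f=\Psi_w$.
\item If $w\in\HH$, every flow $g$ with $\dv g\geqslant0$ outside $O$ satisfies $\dv g(p_w)\leqslant0$.
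\end{enumerate}
\end{proposition}

\begin{proof}
To a configuration $\gamma=(q,\rho,\ell)$ attach the rectangle $B_\gamma=J_{\rho\#}\times J_{\ell\#}$ in $S_q$. Let $p_\gamma$ be its center and put $\varphi_\gamma=\tau_{J_{\rho\#}}(u)\,\tau_{J_{\ell\#}}(v)$ on $S_q$, and zero elsewhere. Since $\#$ is not a letter, distinct configurations have rectangles with disjoint interiors.

\emph{(a)} A product $\tau_J(u)\tau_{J'}(v)$ is the distribution function of a signed density that takes the values $\pm1$ on $J\times J'$ and has zero margins. Hence a countable sum of such products, over rectangles in $\II^2$ with disjoint interiors, is admissible. So is its multiple by any number in $[-1,1]$.

Let $h=\sum_{m\geqslant0}\tau_{J_{0^mw\#}}$. As $J_{0\omega}=\frac1dJ_\omega$, we have
\[
h(u)-\tfrac1d h(du)=\tau_{J_{w\#}}(u).
\]
Give every feeding link the admissible function $f_e(\alpha,\beta)=\frac1dh(\alpha)\tau(\beta)$. By the last identity, the divergence on $T_1$ is $\Psi_w$. On $T_2$ and $T_3$ it is zero, because
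\[
\sum_{i=1}^j\frac{\tau_{V_{ij}}}{|V_{ij}|}=\tau\circ\theta_j .
\]
Indeed, both sides are linear between the nodes $i/(j+1)$, vanish at $0$ and $1$, and equal $\frac12$ at the other nodes. Finally, the head of $e_{\rm out}$ contributes
\begin{equation}\label{eq:feed}
-h(u)\tau_{J_\#}(v)=-\sum_{m\geqslant0}\varphi_{\gamma_m}\quad\text{on }S_{q_0}.
\end{equation}

By Lemma \ref{le:machine}(a), each run from $\gamma_m$ is finite and ends in an overflow. A finite run repeats no configuration, and different runs have different tape lengths. So all configurations $\gamma$ in these runs are distinct. Assign each $\gamma$ to the link $e$ that performs its step, or, if $\gamma$ is an overflow, to the drain $e$ of its state.

The tail chart of $e$ stretches one coordinate by $d$. Therefore $\varphi_\gamma=f_\gamma\circ\sigma_e^+$, where $f_\gamma$ is $\frac1d$ times the product of the two tents over the rectangle $\sigma_e^+(B_\gamma)$. If $e$ is a link and $\gamma'$ is the successor of $\gamma$, then also $f_\gamma\circ\sigma_e^-=\varphi_{\gamma'}$.

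Let $f_e$ be the sum of the $f_\gamma$ assigned to $e$. The rectangles involved have disjoint interiors, so $f_e$ is admissible. The contributions of the $m$-th run to the divergence telescope to $\varphi_{\gamma_m}$. Together they cancel \eqref{eq:feed}.

\emph{(b)} Let $u_j$ be the midpoint of $J_{0^jw\#}$, so that $u_j=d^{-j}u_0$ and $u_1<\frac1d<u_0$. Put $\xi_j=(u_j,\frac12)$ and $\eta_j=g_{e_{\rm mid}}(\xi_j)$. The inequality $\dv g\geqslant0$ at the points $(u_j,\frac i{d+1})$ of $T_2$ and $(u_j,\frac13)$, $(u_j,\frac23)$ of $T_3$ says that
\[
g_{e_i}(\xi_j)\leqslant\eta_j,\qquad g_{e_{\rm back}}(\xi_j)\geqslant\eta_j,\qquad g_{e_{\rm out}}(\xi_j)\geqslant\eta_j .
\]
At the point $\xi_0$ of $T_1$, which is $p_w$, we get $\dv g(p_w)=\sum_ig_{e_i}(\xi_0)\leqslant d\eta_0$. At the point $\xi_j$ of $T_1$, for $j\geqslant1$, we get
\[
0\leqslant\sum_{i=1}^dg_{e_i}(\xi_j)-g_{e_{\rm back}}(\xi_{j-1})\leqslant d\eta_j-\eta_{j-1}.
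\]
Consequently
\begin{equation}\label{eq:amplify}
\dv g(p_w)\leqslant d^{m+1}g_{e_{\rm out}}(\xi_m)\quad\text{for all }m\geqslant0 .
\end{equation}

Take $m$ as in Lemma \ref{le:machine}(b). Let $\Gamma$ be the set of all configurations whose run ends in the same halting configuration as the run from $\gamma_m$. This set is finite, since its members have equal tape lengths. It contains no overflow, and it is closed under successors and predecessors.

Sum $\dv g(p_\gamma)\geqslant0$ over $\gamma\in\Gamma$. The drains contribute nothing. For a machine link $e$, the point $p_\gamma$ is interior to the tail rectangle exactly when $e$ performs the step from $\gamma$. The point $p_{\gamma'}$ is interior to the head rectangle exactly when $\gamma'$ results from such a step, and then this $\gamma$ is unique. Since $\sigma_e^+(p_\gamma)=\sigma_e^-(p_{\gamma'})$, the terms of $e$ cancel in pairs.

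The head of $e_{\rm out}$ contains $p_\gamma$ only if $\gamma$ has the form $(q_0,\rho,\varnothing)$, and the only such member of $\Gamma$ is $\gamma_m$. So the sum equals $-g_{e_{\rm out}}(\xi_m)$. Thus $g_{e_{\rm out}}(\xi_m)\leqslant0$, and \eqref{eq:amplify} completes the proof.
\end{proof}

We call a Lipschitz function on $\II^n$ \emph{computable} if an algorithm finds its value at any rational point to any prescribed accuracy. A \emph{first-order condition} on $F$ is a sentence built from polynomial inequalities with rational coefficients in real variables and values of $F$, using logical connectives and quantifiers over the reals. The conditions of Proposition \ref{pr:known} are of this kind. Tarski's theorem \cite{Ta} says that the first-order theory of the ordered field of reals is decidable. Hence an algorithm can check any given first-order condition on any given elementary $F$.

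\begin{theorem}\label{th:main}
\begin{enumerate}[(a)]
\item There are elementary bivariate copulas $A$ and $B$, and rational checkerboard copulas $C_w$ computable from $w$, with the following property. Prescribe the margins
\[
Q(x,y,1)=C_w(x,y),\qquad Q(x,1,z)=A(x,z),\qquad Q(1,y,z)=B(y,z).
\]
They always belong to a quasi-copula and never to a copula. They belong to a supermodular quasi-copula if and only if $w\notin\HH$.
\item Fix $n\geqslant2$ and $1\leqslant k\leqslant n$. The existence of a $k$-patch for an elementary function on the boundary of a rational $n$-box is decidable if and only if $k=1$ or $n=2$. In the other cases it is undecidable even for grounded functions on $\partial\II^n$ whose margins are supermodular quasi-copulas (if $k=2$) or copulas (if $k\geqslant3$).
\item Let $n\geqslant3$ and $2\leqslant k\leqslant n$. No first-order condition is necessary and sufficient for the existence of a $k$-patch on $\II^n$. Indeed, every recursively enumerable list of sufficient first-order conditions misses some elementary function that has a $k$-patch.
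\item Let $n\geqslant3$ and $2\leqslant k\leqslant n$. There are elementary $(n-1)$-variate margins for which $k$-increasing quasi-copulas exist, but their pointwise infimum is not computable. There are also such margins for the supremum.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Section \ref{sec:aux} to the network above, with $\kappa=0$ if $k=2$ and with $\kappa=2$ if $k\geqslant3$.

\emph{Normalization.} Let $G_1,G_2,G_3$ be the univariate margins of $Q^0$ and let $\nu=Q^0(1,1,2N)$. These margins are piecewise linear and elementary, and every solution $Q$, for any $\Psi$, shares them. By \eqref{eq:inc}, the increments of $Q$ in the $i$-th variable are bounded by those of $G_i$. So, as in Sklar's theorem,
\[
Q=\nu\,\widehat Q(G_1/\nu,\,G_2/\nu,\,G_3/\nu)
\]
for a unique quasi-copula $\widehat Q$. It is 2-increasing or 3-increasing exactly when $Q$ is.

Normalize the prescribed faces in the same way. The faces $y=1$ and $x=1$ become elementary copulas $A$ and $B$ that do not depend on $w$. In the coordinates of $T_1$, the top face of $Q^0$ has density at least $1$ on $T_1$, while the density of $\Psi_w$ has modulus at most $1$. So $Q^0(\cdot,\cdot,2N)\pm\Psi_w$ become elementary copulas $C\pm\widehat\Psi_w$. Put $C_w=C+\widehat\Psi_w$.

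The solutions for $\Psi_w$ now correspond bijectively to the supermodular quasi-copulas (if $\kappa=0$) or copulas (if $\kappa=2$) with margins $C_w,A,B$. If $w\notin\HH$, a solution exists by Propositions \ref{pr:halt}(a) and \ref{pr:flow}(a). If $w\in\HH$, a solution would give a flow with $\dv g\geqslant\Psi_w\geqslant0$ by Proposition \ref{pr:flow}(b). Since $\Psi_w(p_w)>0$, this contradicts Proposition \ref{pr:halt}(b).

\emph{(a)} Take $\kappa=0$. By Lemma \ref{le:cell}(c), $C_w$ is piecewise bilinear on a rational grid, so it is a checkerboard copula. A quasi-copula with the given margins exists by Proposition \ref{pr:known}(a). By Lemma \ref{le:cell}(b), a positive measure with our faces would have $X<0$ and $Y<0$ in the second half of every slot. But the top face gives no mass to $[-1,0]^2$, so there is no copula. The last assertion was proved above.

\emph{(b)} The decidable cases follow from Proposition \ref{pr:known} and Tarski's theorem, and we have just treated $n=3$. For $n\geqslant4$ we use the familiar device of conditioning on a parity. For a function $D$ on $\II^3$ put
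\[
P_D(\mathbf x)=\widehat Q^0(x_1,x_2,x_3)\prod_{i=4}^nx_i+D(x_1,x_2,x_3)\prod_{i=4}^n\tau(x_i).
\]
The boundary values of $P_D$ depend only on those of $D$. With $\lambda_0(x)=x\wedge\frac12$ and $\lambda_1(x)=\max\{x-\frac12,0\}$ we have
\begin{equation}\label{eq:lift}
P_D=\sum_{\varepsilon_4,\ldots,\varepsilon_n\in\{0,1\}}\Bigl(\widehat Q^0+(-1)^{\varepsilon_4+\cdots+\varepsilon_n}D\Bigr)\prod_{i=4}^n\lambda_{\varepsilon_i}(x_i).
\end{equation}

Let $F^w$ be the restriction of $P_D$ to $\partial\II^n$ for $D=x_3\widehat\Psi_w(x_1,x_2)$. It is grounded, elementary and computable from $w$. On a facet $x_i=1$ with $i\geqslant4$ the term with $D$ vanishes. On a facet $x_i=1$ with $i\leqslant3$, both $\widehat Q^0+D$ and $\widehat Q^0-D$ restrict to bivariate copulas. By \eqref{eq:lift}, the margins of $F^w$ are therefore of the stated kind.

If $w\notin\HH$, take the flow $f$ of Proposition \ref{pr:halt}(a) and $D=\widehat Q^f-\widehat Q^0$. Then $\widehat Q^0\pm D=\widehat Q^{\pm f}$. By \eqref{eq:lift}, $P_D$ is a supermodular quasi-copula if $\kappa=0$ and an $n$-copula if $\kappa=2$. So it is a $k$-patch for $F^w$.

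Conversely, let $P$ be a $k$-patch for $F^w$. Its section
\begin{equation}\label{eq:section}
2^{n-3}P(x_1,x_2,x_3,\tfrac12,\ldots,\tfrac12)
\end{equation}
is grounded and $(k\wedge3)$-increasing, with margins $C_w,A,B$. Hence $w\notin\HH$.

\emph{(c)} If a list missed no such function, we could check its conditions on the boundary functions constructed above and so enumerate the complement of $\HH$. This is impossible.

\emph{(d)} Add to the network one more drain, on the closure of $O$, and give its cell $c_0$ the first slot. Consider the solutions for $\Psi=0$ in the enlarged network. Its function $Q^0$ is one of them.

Let $Q$ be any solution. Restrict the flow of Proposition \ref{pr:flow}(b) to the original edges. By \eqref{eq:sum} this restriction $g$ satisfies $\dv g\geqslant-\Delta_{c_0}$, and $-\Delta_{c_0}\geqslant0$ on $\Omega\setminus O$ by Lemma \ref{le:forced}(a). If $w\in\HH$, Proposition \ref{pr:halt}(b) gives $\Delta_{c_0}(p_w)\geqslant0$.

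If $w\notin\HH$, extend the flow of Proposition \ref{pr:halt}(a) by letting the new drain carry $-\Psi_w$, written in its chart. The result is admissible and has divergence zero. It gives a solution with $\Delta_{c_0}(p_w)=-\Psi_w(p_w)$. Since $\Delta_{c_0}=(Q-Q^0)(\cdot,\cdot,2)$, we conclude that
\[
\inf_Q Q(p_w,2)-Q^0(p_w,2)\ \begin{cases}=0&\text{if }w\in\HH,\\ \leqslant-\Psi_w(p_w)&\text{if }w\notin\HH.\end{cases}
\]
The point $p_w$, the value $Q^0(p_w,2)$ and the positive number $\Psi_w(p_w)$ are rational and computable from $w$, and normalization preserves this. A computable infimum would therefore decide $\HH$.

For the supremum give $c_0$ the last slot instead. Then $(Q-Q^0)(\cdot,\cdot,2N-2)=-\Delta_{c_0}$, and the same argument applies on this level.

For $n\geqslant4$ use the boundary values of $P_0$, formed from the enlarged network. The section \eqref{eq:section} of every $k$-patch is a normalized solution. Each normalized solution $\widehat Q^f$ used above is such a section, by \eqref{eq:lift}. So the same two alternatives hold at the points with $x_4=\cdots=x_n=\frac12$.
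\end{proof}

The degree of unsolvability in (b) can be identified. On each dyadic grid of $R$, the requirements on a $k$-patch form a finite system of rational linear inequalities. If all these systems are solvable, a diagonal subsequence of solutions converges at every grid point, and the limit extends by the Lipschitz condition to a $k$-patch. So nonexistence is always detected on some grid, and in the undecidable cases the existence problem is $\Pi^0_1$-complete. In those cases no computable function of the data bounds how fine this grid must be.

\end{document}
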